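\documentclass[12pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Group decision making with the Eigenvector Method: \\
every compromise causes rank reversal in some context}
\author{Claude}
\date{Autonomous unpublished manuscript}

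\begin{document}
\maketitle

\begin{abstract}
If pairwise comparison matrices are aggregated by the geometric mean, the Eigenvector Method may reject the alternative that every decision-maker ranks first. We prove that any group matrix different from all individual matrices produces such a reversal once three suitable alternatives are added, on whose comparisons everybody agrees. A continuous aggregation procedure that is unaffected by such undisputed alternatives avoids reversal only if it is dictatorial. Without any independence condition, no continuous procedure that treats the decision-makers equally and keeps their unanimous judgements avoids reversal for five or more alternatives. Both impossibility theorems extend to the methods that equalize the row sums of an analytic function, with positive derivative, of the logarithmic errors, the second one for sufficiently many alternatives. The only exception in this class is the row geometric mean.

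\medskip
\noindent \textbf{\emph{JEL} classification:} C44, D71

\noindent \textbf{\emph{MSC} classes:} 90B50, 91B08, 91B14
\end{abstract}

\section{Introduction}

\citet{PerezMokotoff2016} found that an alternative ranked first by all members of a group can lose this position when the Eigenvector Method is applied to the geometric mean of their pairwise comparison matrices. \citet{Csato2017} obtained this \emph{strong rank reversal} with four alternatives and derived it from the asymmetry of the right and left eigenvectors. These examples leave a user of the method with an obvious question: can the group matrix be formed in a better way? One could take medians, give more influence to consistent experts, discount outliers, or solve a consensus model.

This paper answers the question for procedures that need not work entry by entry. For any group of at least two decision-makers, we prove the following.
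\begin{enumerate}
\item[(1)] Every compromise can be turned into a counterexample. Take arbitrary individual matrices and any group matrix different from each of them. Three alternatives can be added, with the same new comparisons in all these matrices, so that the Eigenvector Method exhibits strong rank reversal (Theorem~\ref{T:three}).
\item[(2)] Suppose that a procedure is unaffected by such undisputed alternatives. It avoids strong rank reversal if and only if it always copies the whole matrix of some decision-maker. If it is also continuous, this is always the same decision-maker (Theorem~\ref{T:dictator}).
\item[(3)] An impossibility remains when independence is dropped altogether. For five or more alternatives, strong rank reversal occurs under every continuous procedure that treats the decision-makers equally and keeps the entries on which they agree (Theorem~\ref{T:five}).
\item[(4)] Removing right-left asymmetry does not help. We consider the \emph{balancing methods}, an infinite-dimensional class that contains the right eigenvector, the inverse left eigenvector, the row geometric mean, and many other methods free of this asymmetry. For each of them except the row geometric mean, (3) holds if there are sufficiently many alternatives, and the dictatorship result in (2) holds if the function generating the method is analytic (Corollary~\ref{C:char}).
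\end{enumerate}
Results (2)--(4) hold even if reversal is prohibited only when all decision-makers have the same strict ranking and their inconsistency is below an arbitrarily small threshold.

The conflict between geometric mean aggregation and the Pareto principle has been discussed at least since \citet{RamanathanGanesh1994}, while \citet{SaatyVargas2012} argue that ratio judgements offer an escape from the theorem of \citet{Arrow1950}. \citet{BozokiCsato2026} give a recent survey. The row geometric mean has been characterized by group axioms in \citet{BarzilaiCookGolany1987} and \citet{Csato2018}, but both works fix the aggregation procedure to be the geometric mean. The latter also shows that the eigenvector ranking of two alternatives can depend on a comparison between two others, which is the effect exploited here. The justification of the geometric mean by \citet{AczelSaaty1983}, and Arrow-type theorems for general evaluations \citep{DokowHolzman2010, DietrichList2026}, assume that each judgement is aggregated separately. We do not make this assumption.

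\section{Weights from pairwise comparison matrices} \label{Sec2}

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive $n \times n$ matrix $\bA = [a_{ij}]$ with $a_{ij} a_{ji} = 1$ for all $i,j$ is a \emph{pairwise comparison matrix}.
\end{definition}

These matrices form the set $\mathcal{A}^{n \times n}$. We write $\one$ for a matrix of ones and $\be$ for a vector of ones. Logarithms and exponentials of matrices are taken entrywise, so $\bX = \log \bA$ is skew-symmetric. The Perron eigenvalue satisfies $\lmax(\bA) \geq n$, and for $n \geq 2$ inconsistency is measured by $CI(\bA) = (\lmax(\bA) - n)/(n-1)$ \citep{Saaty1980}.

\begin{definition}
\emph{Row multiplication} \citep{Csato2017}:
A \emph{row multiplication} on alternative $i$ by $\kappa > 0$ multiplies row $i$ by $\kappa$ and divides column $i$ by $\kappa$.
\end{definition}

It is a similarity transformation, hence it preserves $CI$. Row multiplications can turn $\bX$ into
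\[
\bX^t = [x_{ij} - t_i + t_j]
\]
for any $t \in \R^n$.

A \emph{weighting method} $f$ assigns to each pairwise comparison matrix, of any size, a positive vector with coordinate sum one. The alternatives are ranked by their weights. A ranking is \emph{strict} if it has no ties.

\begin{definition}
\emph{Balancing method}:
A \emph{generator} is an infinitely differentiable function $\psi: \R \to \R$ with $\psi(0) = 0$ and $\psi' > 0$. Its \emph{balancing method} assigns to $\bA$ the weight vector $\mathbf{w}$ for which
\[
\sum_{j=1}^n \psi \left( \log \frac{a_{ij} w_j}{w_i} \right)
\]
is the same for all $i$.
\end{definition}

Implicit equations of a similar kind are studied by \citet{ChebotarevShamis1998}. The generator $e^x - 1$ gives the \emph{Eigenvector Method}, $\bA \mathbf{w} = \lmax(\bA) \mathbf{w}$. The generator $1 - e^{-x}$ gives the inverse left eigenvector of \citet{JohnsonBeineWang1979}, and linear generators give the \emph{row geometric mean} \citep{CrawfordWilliams1985}. An odd generator gives the minimizer of a sum of convex functions of the logarithmic errors. For instance, $\sinh$ corresponds to minimizing $\sum_{i,j} a_{ij} w_j / w_i$. If $\psi$ is odd, then transposing $\bA$ inverts all weight ratios, so there is no right-left asymmetry.

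\begin{lemma} \label{L:basic}
Every balancing method is well defined and continuous. A row multiplication on $i$ by $\kappa$ multiplies $w_i / w_j$ by $\kappa$ for all $j \neq i$, and preserves the weight ratios among the other alternatives.
\end{lemma}

\begin{proof}
Let $s$ denote the logarithmic weights, up to an additive constant. Put $R_i(s) = \sum_j \psi(x_{ij} - s_i + s_j)$ and $L = 2 \max_{i,j} |x_{ij}| + 1$. A termwise comparison shows that
\begin{equation} \label{E:bound}
s_i - s_j \geq L \quad \Longrightarrow \quad R_i(s) < R_j(s).
\end{equation}
Let $\bar{R}$ be the average of the $R_i$. Map $s \in [0,L]^n$ to the point of this cube nearest to $s + R(s) - \bar{R}(s) \be$. By Brouwer's theorem, there is a fixed point. At this point, $R_i > \bar{R}$ forces $s_i = L$, and $R_j < \bar{R}$ forces $s_j = 0$. Thus all $R_i$ are equal by \eqref{E:bound}.

Suppose that $s$ and $s'$ are solutions and $s - s'$ is not constant. An index maximizing $s_i - s'_i$ gives $\bar{R}(s) < \bar{R}(s')$, and an index minimizing it gives the opposite inequality. This proves uniqueness. By \eqref{E:bound}, the solutions with $s_1 = 0$ are locally bounded as functions of $\bX$, so uniqueness implies continuity. Finally, $s$ is a solution for $\bX$ if and only if $s - t$ is a solution for $\bX^t$.
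\end{proof}

\begin{definition}
\emph{Context}:
A \emph{context} $E$ for $n$ old alternatives consists of finitely many new alternatives, together with the (reciprocal) values of all comparisons that involve at least one new alternative. The extension of $\bA \in \mathcal{A}^{n \times n}$ by these rows and columns is denoted by $\bA | E$.
\end{definition}

\section{Properties of aggregation procedures} \label{Sec3}

The number of decision-makers $k \geq 2$ and an inconsistency threshold $\delta > 0$ are arbitrary, and are fixed from now on.

\begin{definition}
\emph{Aggregation procedure}:
An \emph{aggregation procedure} $\Phi$ assigns a group matrix in $\mathcal{A}^{n \times n}$ to every \emph{profile} $(\bA^{(1)}, \dots, \bA^{(k)})$ of matrices in $\mathcal{A}^{n \times n}$, for every $n \geq 1$. It is \emph{selective} if the group matrix is always a member of the profile. It is \emph{dictatorial} if there is an $\ell$ such that the group matrix is always $\bA^{(\ell)}$.
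\end{definition}

\begin{axiom}
\emph{Continuity} ($CON$):
$\Phi$ is continuous for each $n$.
\end{axiom}

\begin{axiom}
\emph{Symmetry} ($SYM$):
The group matrix does not depend on the order of the matrices in the profile.
\end{axiom}

\begin{axiom}
\emph{Unanimity in judgements} ($UJ$):
If $a_{ij}^{(1)} = \dots = a_{ij}^{(k)}$, then entry $(i,j)$ of the group matrix has this common value.
\end{axiom}

Every weighted geometric mean satisfies $UJ$, even if the weights of the decision-makers depend on the whole profile, for example, through their inconsistency.

\begin{axiom}
\emph{Independence of undisputed alternatives} ($IUA$):
For every profile and every context $E$,
\[
\Phi \left( \bA^{(1)} | E, \dots, \bA^{(k)} | E \right) = \Phi \left( \bA^{(1)}, \dots, \bA^{(k)} \right) | E.
\]
\end{axiom}

That is, alternatives about which there is no disagreement do not reopen the disputes already settled. $IUA$ holds if each entry above the diagonal is aggregated by a fixed mean, such as the median. It also allows a group entry to depend on all disputed entries. An example is a weighted geometric mean whose weights are functions of the Euclidean distances between the matrices $\log \bA^{(\ell)}$.

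\begin{axiom}
\emph{Weak group-coherence} ($WGC$):
Let $f$ be a weighting method. Consider any profile whose matrices all have $CI < \delta$ and induce the same strict ranking under $f$. Procedure $\Phi$ is \emph{weakly group-coherent} for $f$ if the first alternative of this ranking always has a maximal weight in the group matrix.
\end{axiom}

$WGC$ asks for less than group-coherence for choice \citep{PerezMokotoff2016, Csato2017}, which also applies to inconsistent decision-makers who agree only on the best alternative. A selective procedure never causes strong rank reversal, so it satisfies $WGC$.

\begin{definition}
\emph{Exposed matrix}:
Fix a balancing method $f$. Let $\K$ be a compact subset of $\mathcal{A}^{n \times n}$. Alternatives $\alpha$ and $\beta$ \emph{expose} $\bM \in \mathcal{A}^{n \times n}$ from $\K$ if $f_\alpha / f_\beta$ is strictly smaller at $\bM$ than at all members of $\K$, or strictly greater at $\bM$ than at all members of $\K$.
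\end{definition}

The next lemma adapts the use of row multiplications in \citet[Proposition~4.2]{Csato2017}.

\begin{lemma} \label{L:promote}
Suppose that $\alpha$ and $\beta$ expose $\bM$ from $\K$. Then the same row multiplications on $\alpha$ and $\beta$ can be applied to all these matrices so that $\alpha$ and $\beta$ are strictly above all other alternatives, in one strict order throughout $\K$ and in the opposite order in $\bM$.
\end{lemma}

\begin{proof}
By compactness, some number strictly separates the value of $f_\alpha / f_\beta$ at $\bM$ from its values on $\K$. A row multiplication on $\alpha$ moves this number to $1$. Then apply row multiplications on both alternatives by a common large factor.
\end{proof}

The following lemma rests on the classical winding number argument against continuous means on a circle \citep{Eckmann1954, Chichilnisky1980}.

\begin{lemma} \label{L:circle}
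Let $f$ be a balancing method. For $\xi \in \R^2$, let $\bM(\xi) \in \mathcal{A}^{n \times n}$ satisfy $(\log m_{12}, \log m_{13}) = \xi$, with all other entries above the diagonal fixed. Let $S$ be a circle centred at the origin. Suppose that $CI(\bM(\xi)) < \delta$ on $S$, and that two alternatives expose $\bM(0)$ from $\bM(S)$. Then every procedure satisfying $CON$, $SYM$ and $UJ$ violates $WGC$ for $f$ on a profile with $n$ alternatives.
\end{lemma}

\begin{proof}
Row multiplications by sufficiently different factors put the other $n-2$ alternatives in a strict order that is the same for all $\xi \in S$. After that, apply Lemma~\ref{L:promote}, and denote the transformed matrices by $\bM'(\xi)$. The matrices $\bM'(\xi)$, $\xi \in S$, have $CI < \delta$ and a common strict ranking, whose first alternative is beaten in $\bM'(0)$.

Assume that $\Phi$ meets all four axioms. Because of $UJ$, there is a map $T: S^k \to \R^2$ such that
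\[
\Phi \left( \bM'(\xi^1), \dots, \bM'(\xi^k) \right) = \bM' \left( T(\xi^1, \dots, \xi^k) \right) \quad \text{and} \quad T(\xi, \dots, \xi) = \xi.
\]
This map is continuous and symmetric, and it avoids the origin by $WGC$. Let one argument run around $S$ while the others stay at a common base point. By symmetry, the winding number $m$ of the image is the same for each argument. The diagonal loop of the torus $S^k$ is homotopic to the concatenation of these $k$ loops. Hence $km = 1$, which is impossible for an integer $m$.
\end{proof}

\section{Analysis of the Eigenvector Method} \label{Sec4}

In this section, we choose contexts in which the weights of the new alternatives depend on the old comparisons through a single number, the Perron eigenvalue. For pairwise comparison matrices $\bA$ and $\bC$, let
\[
\bA * \bC = \begin{bmatrix} \bA & \one \\ \one & \bC \end{bmatrix}
\qquad \text{and} \qquad
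\varphi_{\bA}(\lambda) = \be^\top (\lambda \bI - \bA)^{-1} \be = \sum_{h=0}^{\infty} \frac{\be^\top \bA^h \be}{\lambda^{h+1}}.
\]
The function $\varphi_{\bA}$ is rational. For $\lambda > \lmax(\bA)$, the series converges, and $\varphi_{\bA}$ is positive and strictly decreasing.

\begin{lemma} \label{L:resolvent}
Let $\lambda = \lmax(\bA * \bC)$.
\begin{enumerate}
\item[(a)] $\lambda$ exceeds $\lmax(\bA)$ and $\lmax(\bC)$, and $\varphi_{\bA}(\lambda) \varphi_{\bC}(\lambda) = 1$. The eigenvector weights of the new alternatives are proportional to $(\lambda \bI - \bC)^{-1} \be$.
\item[(b)] If $\bA \neq \one$, then $\lambda > \lmax(\one * \bC)$. If $\bC \neq \one$, then $\lambda > \lmax(\bA * \one)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two blocks $\mathbf{u}$ and $\mathbf{v}$ of the Perron vector satisfy
\[
(\lambda \bI - \bA) \mathbf{u} = (\be^\top \mathbf{v}) \be \qquad \text{and} \qquad (\lambda \bI - \bC) \mathbf{v} = (\be^\top \mathbf{u}) \be.
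\]
The right-hand sides are positive, so $\lambda$ exceeds both Perron eigenvalues. Solving the equations gives the formula for the weights, as well as $\be^\top \mathbf{u} = \varphi_{\bA}(\lambda) \be^\top \mathbf{v}$ and $\be^\top \mathbf{v} = \varphi_{\bC}(\lambda) \be^\top \mathbf{u}$.

(b) If $\bA$ has size $n$, then $\be^\top \bA^h \be$ is the sum of the $n^{h+1}$ products $a_{i_0 i_1} \cdots a_{i_{h-1} i_h}$. Reversing the sequence of indices inverts such a product. Since $x + 1/x \geq 2$, the sum is at least $n^{h+1}$, and the inequality is strict for $h = 1$ if $\bA \neq \one$. Thus $\varphi_{\one}(\lambda) \varphi_{\bC}(\lambda) < 1$. This decreasing product equals $1$ at $\lmax(\one * \bC)$, which proves the first claim. The second is symmetric.
\end{proof}

\begin{example} \label{Ex:four}
Take two $2 \times 2$ matrices with $a_{12} = x$ and $c_{12} = 4$. Row multiplications on alternative $3$ by $2$ and on alternative $4$ by $4$ turn $\bA * \bC$ into
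\[
\begin{bmatrix}
1 & x & 1/2 & 1/4 \\
1/x & 1 & 1/2 & 1/4 \\
2 & 2 & 1 & 2 \\
4 & 4 & 1/2 & 1
\end{bmatrix},
\qquad \text{where} \qquad \frac{w_3}{w_4} = \frac{\lambda + 3}{2 \lambda - 3/2}.
\]
Here $\varphi_{\bA}(\lambda) = (2\lambda - 2 + x + 1/x) / (\lambda^2 - 2\lambda)$, so $\lambda$ increases and $w_3 / w_4$ decreases with $x + 1/x$. For $x = 4$, we have $\lambda = 9/2$ with the eigenvector $[2, 1, 4, 4]^\top$. Alternative $4$ is above alternatives $1$ and $2$ whenever $1/5 \leq x \leq 5$. Therefore two decision-makers who report $x = 5$ and $x = 1/5$ both find alternative $4$ the best, while \emph{every} compromise $1/4 < x < 4$ makes alternative $3$ the best.
\end{example}

The first theorem shows that no special choice of the individual matrices or of the compromise is needed.

\begin{theorem} \label{T:three}
Let $\bA^{(1)}, \dots, \bA^{(k)}, \bB \in \mathcal{A}^{n \times n}$, where $\bB \neq \bA^{(\ell)}$ for all $\ell$. There is a context $E$ with three new alternatives such that, under the Eigenvector Method, one alternative is the unique best in every $\bA^{(\ell)} | E$, and another alternative is the unique best in $\bB | E$.
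\end{theorem}

\begin{proof}
By Lemma~\ref{L:promote}, it is enough to find a context in which two new alternatives expose $\bB | E$ from the matrices $\bA^{(\ell)} | E$. This task is not affected by common row multiplications on the old alternatives. Undoing them changes the context in the same way for all matrices, and preserves the weight ratios of the new alternatives.

\emph{Step 1: separating $\bB$ from the other matrices.}
The sum of the entries of $\exp \bX^t$ is $n + \sum_{i \neq j} a_{ij} e^{t_j - t_i}$. The exponentials here are linearly independent, so different matrices give different analytic functions of $t$. After a generic choice of $t$, we may thus assume that $\be^\top \bA^{(\ell)} \be \neq \be^\top \bB \be$ for all $\ell$. Then the rational functions $\varphi_{\bA^{(\ell)}} - \varphi_{\bB}$ are nonzero. Let $Z$ be the finite set of points at which at least one of them vanishes.

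\emph{Step 2: placing a critical point at $\bB$.}
Consider
\[
\bC = \begin{bmatrix} 1 & p & 1 \\ 1/p & 1 & r \\ 1 & 1/r & 1 \end{bmatrix}.
\]
By Lemma~\ref{L:resolvent} and Cramer's rule, the weight ratio of the first two new alternatives in $\bA * \bC$ is $P(\mu) / Q(\mu)$, where $\mu = \lmax(\bA * \bC) - 1 \geq n + 2$ and
\[
P(\mu) = \mu^2 + (p+1) \mu + pr + \frac{1}{r} - 1, \qquad
Q(\mu) = \mu^2 + \left( r + \frac{1}{p} \right) \mu + r + \frac{1}{p} - 1.
\]
Both are positive for $\mu \geq 1$. Write $P(\mu) - Q(\mu) = \eta \mu + \nu$, that is,
\[
\eta = p + 1 - \frac{1}{p} - r \qquad \text{and} \qquad \nu = pr + \frac{1}{r} - r - \frac{1}{p}.
\]
The derivative of $P/Q$ has the sign of
\[
W(\mu) = \eta \left( Q(0) - \mu^2 \right) - \nu Q'(\mu).
\]

Fix $p > 1$ close to $1$, and evaluate $W$ at $\mu_0 = \lmax(\bB * \bC) - 1$, which is a continuous function of $r$. If $r = r_0 := p + 1 - 1/p$, then $\eta = 0$ and $\nu = (r_0 - 1)(p - 1/r_0) > 0$, so $W(\mu_0) < 0$. If $r = p^3$, then both $\eta$ and $\nu$ vanish at $p = 1$ and have derivative $-1$ there, hence they are negative. As $Q(0)$ is close to $1$, now $W(\mu_0) > 0$.

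Choose $r \in (r_0, p^3)$ with $W(\mu_0) = 0$, and put $\kappa = P(\mu_0) / Q(\mu_0)$. The polynomial $P - \kappa Q$ and its derivative vanish at $\mu_0$, and its coefficient of $\mu^2$ is $1 - \kappa$. Consequently,
\begin{equation} \label{E:square}
\frac{P(\mu)}{Q(\mu)} - \kappa = (1 - \kappa) \frac{(\mu - \mu_0)^2}{Q(\mu)}.
\end{equation}
Since $\eta < 0$, we have $P \neq Q$, and therefore $\kappa \neq 1$.

\emph{Step 3: choosing $p$.}
As $p$ tends to $1$ from above, the matrices $\bC \neq \one$ of Step~2 tend to $\one$. By Lemma~\ref{L:resolvent}(b), $\lmax(\bB * \bC)$ tends to $\lmax(\bB * \one)$ without being equal to it. Hence $\lmax(\bB * \bC) \notin Z$ if $p$ is close enough to $1$. Then Lemma~\ref{L:resolvent}(a) gives $\lmax(\bA^{(\ell)} * \bC) \neq \lmax(\bB * \bC)$ for all $\ell$. So \eqref{E:square} is zero for $\bB$, and has the sign of $1 - \kappa$ for each $\bA^{(\ell)}$, as required.
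\end{proof}

A procedure may try to evade Theorem~\ref{T:three} by adjusting the compromise to the context. The second theorem allows for this.

\begin{theorem} \label{T:five}
For every $n \geq 5$, each aggregation procedure satisfying $CON$, $SYM$ and $UJ$ violates $WGC$ for the Eigenvector Method on a profile with $n$ alternatives.
\end{theorem}

\begin{proof}
Let $\bA(\xi)$ have size $n - 2 \geq 3$, with $(\log a_{12}, \log a_{13}) = \xi$ and ones elsewhere above the diagonal. Let $\bC$ have size two with $c_{12} = c > 1$, and put $\bM(\xi) = \bA(\xi) * \bC$. By Lemma~\ref{L:resolvent}(a), the weight ratio of the two new alternatives is
\[
\frac{\lambda - 1 + c}{\lambda - 1 + 1/c}, \qquad \text{where } \lambda = \lmax(\bM(\xi)).
\]
This is strictly decreasing in $\lambda$. By Lemma~\ref{L:resolvent}(b), $\lambda$ has its unique minimum at $\xi = 0$. Thus the new alternatives expose $\bM(0)$ from $\bM(S)$ for any circle $S$ centred at the origin. If $S$ is small and $c$ is close to $1$, then $CI < \delta$ on $\bM(S)$, and Lemma~\ref{L:circle} applies.
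\end{proof}

\section{Analysis of balancing methods} \label{Sec5}

Throughout this section, until Corollary~\ref{C:char}, $f$ is the balancing method of a nonlinear generator $\psi$. Multiplying $\psi$ by a positive constant does not change $f$, so we assume $\psi'(0) = 1$. We call $\psi$ \emph{exponential} if
\[
\psi(x) = (1 - \tau) x + \frac{\tau}{p} \left( e^{px} - 1 \right) \qquad \text{for some } 0 < \tau \leq 1 \text{ and } p \neq 0.
\]

Fix $c \neq 0$ with $\psi''(c) \neq 0$. If $\psi$ is not exponential, then there is a $\tilde{c}$ such that
\begin{equation} \label{E:Delta}
\Delta := \psi''(c) \left[ \psi''(\tilde{c}) - \psi''(c) \right] - \psi'''(c) \left[ \psi'(\tilde{c}) - \psi'(c) \right] \neq 0.
\end{equation}
Indeed, otherwise differentiation with respect to $\tilde{c}$ gives $\psi''' = p \psi''$ for a constant $p$. If $p = 0$, then $\psi'$ is affine and not constant, which contradicts $\psi' > 0$. If $p \neq 0$, then $\psi'(x) = 1 - \tau + \tau e^{px}$ with $\tau \neq 0$, and $\psi' > 0$ forces $0 < \tau \leq 1$.

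\begin{definition}
\emph{Signal}:
Let $\bX$ be skew-symmetric. If $\psi$ is not exponential, the \emph{signal} $\sigma(\bX)$ is the vector of the row sums $\sum_j \psi(x_{ij})$. If $\psi$ is exponential, it is the number
\[
\sigma(\bX) = \sum_{i,j} \psi(x_{ij}) = \frac{\tau}{p} \sum_{i,j} \left( e^{p x_{ij}} - 1 \right).
\]
\end{definition}

No formula like \eqref{E:square} is available for a general balancing method. Instead, we add many alternatives so that the old comparisons have only a small effect, and then cancel the linear part of this effect exactly.

\begin{lemma} \label{L:key}
Let $\bX^0$ be a skew-symmetric $n \times n$ matrix, and let $\K$ be a compact set of such matrices with $\sigma(\bX) \neq \sigma(\bX^0)$ for all $\bX \in \K$. For every sufficiently large $N$, there is a context $E_N$ with $N + 3$ new alternatives such that:
\begin{enumerate}
\item[(a)] two new alternatives expose $(\exp \bX^0) | E_N$ from $\{ (\exp \bX) | E_N : \bX \in \K \}$;
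\item[(b)] as $N \to \infty$, the inconsistency $CI$ of $(\exp \bX) | E_N$ tends to $0$ and the weight ratios of its old alternatives tend to $1$, uniformly for $\bX \in \K \cup \{ \bX^0 \}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the context.}
We add three \emph{special} alternatives $\alpha, \beta, \gamma$ and $N$ \emph{neutral} alternatives. Every comparison involving a neutral alternative equals $1$. Let $U$ be the set of the old and the special alternatives, let $y_{ij}$ denote the logarithmic comparisons within $U$, and put $\varepsilon = 1/N$. The indices $q$ and $r$ will run over the special alternatives.

Choose distinct numbers $h_{\alpha\gamma}$ and $h_{\beta\gamma}$ close to $c$. Since $\psi''(c) \neq 0$,
\[
K := \psi'(h_{\alpha\gamma}) - \psi'(h_{\beta\gamma}) \neq 0.
\]
The range of $\psi(x) - \psi(-x)$ contains a neighbourhood of zero, so there is an $h_{\alpha\beta}$ with
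\[
\psi(h_{\alpha\beta}) + \psi(h_{\alpha\gamma}) = \psi(-h_{\alpha\beta}) + \psi(h_{\beta\gamma}).
\]
Extend $h$ skew-symmetrically, and let $g_q = \sum_r \psi(h_{qr})$. Then $g_\alpha = g_\beta$. This number has the sign of $c$, because one of $h_{\alpha\beta}$ and $h_{\beta\alpha}$ is zero or has the sign of $c$. Since $g_\gamma$ has the opposite sign, $g_\gamma \neq g_\alpha$.

The comparisons of the special alternatives contain a parameter $d$.
\begin{itemize}
\item \emph{Case I: $\psi$ is not exponential.} Here $d \in \R^n$. Put $y_{qr} = h_{qr}$, and for each old alternative $i$ let
\[
y_{\alpha i} = c + \varepsilon d_i, \qquad y_{\beta i} = c, \qquad y_{\gamma i} = \tilde{c}.
\]
\item \emph{Case II: $\psi$ is exponential.} Here $d \in \R$. Put $y_{qi} = 0$ for each old alternative $i$, and let
\[
y_{\alpha\beta} = h_{\alpha\beta}, \qquad y_{\alpha\gamma} = h_{\alpha\gamma} + \varepsilon d, \qquad y_{\beta\gamma} = h_{\beta\gamma}.
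\]
\end{itemize}

\emph{Step 2: the weights.}
Give the neutral alternatives the logarithmic weight $0$. The row sum of $i \in U$ in the definition of $f$ equals that of a neutral alternative if and only if
\begin{equation} \label{E:system}
\psi(-s_i) + \varepsilon \sum_{j \in U} \left[ \psi(y_{ij} - s_i + s_j) - \psi(s_j) \right] = 0.
\end{equation}
Treat $\varepsilon$ as a real variable. At $\varepsilon = 0$, this system has the solution $s = 0$, with Jacobian $-\bI$. By the implicit function theorem, for bounded $(\bX, d)$ and small $|\varepsilon|$, it has a solution that is smooth in $(\bX, d, \varepsilon)$ and satisfies, uniformly,
\begin{equation} \label{E:first}
s_i = \varepsilon \sum_{j \in U} \psi(y_{ij}) + O(\varepsilon^2).
\end{equation}
For $\varepsilon = 1/N$, this solution gives the weights of $f$, by the uniqueness in Lemma~\ref{L:basic}.

Define $\zeta = (s_1, \dots, s_n)$ in Case~I, and $\zeta = 1 + \varepsilon \sum_{i=1}^n e^{p s_i}$ in Case~II. Thus $\zeta = \zeta(\bX, d, \varepsilon)$ is smooth. At $\varepsilon = 0$, it has the constant value $\zeta^* = 0$ and $\zeta^* = 1$, respectively. By \eqref{E:first},
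\begin{equation} \label{E:signal}
\zeta(\bX, d, \varepsilon) - \zeta(\bX^0, d, \varepsilon) =
\begin{cases}
\varepsilon \left[ \sigma(\bX) - \sigma(\bX^0) \right] + O(\varepsilon^2) & \text{in Case I}, \\
p \varepsilon^2 \left[ \sigma(\bX) - \sigma(\bX^0) \right] + O(\varepsilon^3) & \text{in Case II}.
\end{cases}
\end{equation}
For small $\varepsilon > 0$, this difference is nonzero throughout the compact set $\K$.

\emph{Step 3: the special alternatives.}
The three equations \eqref{E:system} of the special alternatives involve $\bX$ and the old weights only through $\zeta$. This is clear in Case~I. In Case~II, they read
\begin{equation} \label{E:caseII}
-(1 - \tau)(1 + n \varepsilon) s_q + \frac{\tau \zeta}{p} \left( e^{-p s_q} - 1 \right) + \varepsilon \sum_r \left[ \psi(y_{qr} - s_q + s_r) - \psi(s_r) \right] = 0.
\end{equation}
Now regard $\zeta$ as an independent variable near $\zeta^*$. By the implicit function theorem, the three equations have a unique solution near zero. It is smooth in $(\zeta, d, \varepsilon)$ and has the form $s_q = \varepsilon u_q(\zeta) + O(\varepsilon^2)$. When $\zeta(\bX, d, \varepsilon)$ is substituted, it agrees with the solution of Step~2. The terms of order $\varepsilon$ give
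\[
u_q =
\begin{cases}
g_q + \sum_{i=1}^n \left[ \psi(c_q + \zeta_i) - \psi(\zeta_i) \right] & \text{in Case I}, \\
\omega g_q & \text{in Case II},
\end{cases}
\]
where $c_\alpha = c_\beta = c$, $c_\gamma = \tilde{c}$, and $\omega = 1 / (1 - \tau + \tau \zeta)$. In both cases, $u_\alpha = u_\beta$ identically. By Taylor's theorem,
\[
s_\alpha - s_\beta = \varepsilon^2 H(\zeta, d, \varepsilon)
\]
with a smooth function $H$.

In Case~I, subtract the equation of $\beta$ from that of $\alpha$. Using $g_\alpha = g_\beta$ and $s_\alpha - s_\beta = O(\varepsilon^2)$, we get
\[
-(s_\alpha - s_\beta) + \varepsilon^2 \sum_{i=1}^n d_i \psi'(c + \zeta_i) + \varepsilon^2 K (u_\gamma - u_\alpha) = O(\varepsilon^3).
\]
Therefore
\[
H(\zeta, d, 0) = \sum_{i=1}^n \Bigl\{ d_i \psi'(c + \zeta_i) + K \left[ \psi(\tilde{c} + \zeta_i) - \psi(c + \zeta_i) \right] \Bigr\} + K (g_\gamma - g_\alpha).
\]
Let $d_i^* = -K [\psi'(\tilde{c}) - \psi'(c)] / \psi''(c)$ for all $i$. At $(\zeta^*, d^*, 0)$, the gradient $\nabla_\zeta H$ vanishes, its Jacobian with respect to $d$ is $\psi''(c) \bI$, and the Hessian $\nabla^2_\zeta H$ is $(K \Delta / \psi''(c)) \bI$, with $\Delta$ given in \eqref{E:Delta}.

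In Case~II, the same subtraction in \eqref{E:caseII} yields
\[
-\frac{s_\alpha - s_\beta}{\omega} + \varepsilon^2 d \psi'(h_{\alpha\gamma}) + \varepsilon^2 K (u_\gamma - u_\alpha) = O(\varepsilon^3),
\]
so
\[
H(\zeta, d, 0) = d \psi'(h_{\alpha\gamma}) \, \omega + K (g_\gamma - g_\alpha) \, \omega^2.
\]
At $\zeta^* = 1$, the function $\omega$ has value $1$ and derivative $-\tau$. Let $d^* = -2K (g_\gamma - g_\alpha) / \psi'(h_{\alpha\gamma})$. At $(\zeta^*, d^*, 0)$, we then have $\partial_\zeta H = 0$, $\partial_d \partial_\zeta H = -\tau \psi'(h_{\alpha\gamma})$, and $\partial^2_\zeta H = 2 \tau^2 K (g_\gamma - g_\alpha)$.

In both cases, $\nabla_\zeta H$ vanishes at $(\zeta^*, d^*, 0)$, its Jacobian with respect to $d$ is invertible there, and $\nabla^2_\zeta H$ is definite there.

\emph{Step 4: choosing $d$.}
Since $\zeta(\bX^0, d, 0) = \zeta^*$ for all $d$, the implicit function theorem provides a smooth $d(\varepsilon)$ with $d(0) = d^*$ and
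\[
\nabla_\zeta H \left( \zeta(\bX^0, d(\varepsilon), \varepsilon), \, d(\varepsilon), \, \varepsilon \right) = 0.
\]
Let $E_N$ be the context with $d = d(1/N)$. There is a fixed ball around $\zeta^*$ on which $H(\cdot, d(\varepsilon), \varepsilon)$ is strictly convex, or strictly concave, for all small $\varepsilon$. Its critical point $\zeta(\bX^0, d(\varepsilon), \varepsilon)$ is therefore its unique minimizer, or its unique maximizer, on this ball. For small $\varepsilon > 0$, all points $\zeta(\bX, d(\varepsilon), \varepsilon)$ with $\bX \in \K$ lie in the ball, and they differ from the critical point by \eqref{E:signal}. Since $f_\alpha / f_\beta = \exp(\varepsilon^2 H)$, this proves (a).

The entries $y_{ij}$ stay bounded, so every row sum of $(\exp \bX) | E_N$ is $N + O(1)$. The Perron eigenvalue is at most the largest row sum, hence $CI = O(1/N)$. Together with \eqref{E:first}, this proves (b).
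\end{proof}

Let $\Pi$ be the set of all $x$ such that $\psi'(\cdot + x) = \psi'$. As $\psi'$ is continuous and not constant, $\Pi$ is a discrete subgroup of $\R$. If $\psi'$ is not periodic, as for the two eigenvectors and for $\sinh$, then $\Pi = \{ 0 \}$. In that case, the condition on $\bB$ below says only that it differs from every $\bA^{(\ell)}$.

\begin{theorem} \label{T:every}
Let $\psi$ be nonlinear and real analytic. Let $\bA^{(1)}, \dots, \bA^{(k)}, \bB \in \mathcal{A}^{n \times n}$, and suppose that, for each $\ell$, some entry of $\log \bB - \log \bA^{(\ell)}$ lies outside $\Pi$. Then there is a context $E$ such that all $k+1$ extended matrices have $CI < \delta$, the matrices $\bA^{(\ell)} | E$ induce the same strict ranking under $f$, and the first alternative of this ranking is beaten in $\bB | E$.
\end{theorem}

\begin{proof}
Put $\bX^0 = \log \bB$, and let $\bX = \log \bA^{(\ell)}$ with $x_{ij} - x^0_{ij} \notin \Pi$. We claim that the analytic map $t \mapsto \sigma(\bX^t) - \sigma((\bX^0)^t)$ is not identically zero. If $\psi$ is not exponential, the derivative of its $i$th coordinate with respect to $t_j$ is
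\[
\psi'(x_{ij} - t_i + t_j) - \psi'(x^0_{ij} - t_i + t_j),
\]
which is not identically zero by the definition of $\Pi$. If $\psi$ is exponential, the claim follows from the linear independence of the functions $e^{p(t_j - t_i)}$, $i \neq j$.

Hence there is a $t$ with distinct coordinates at which all these $k$ maps are nonzero. Apply Lemma~\ref{L:key} to the matrices transformed by $t$, and then undo the row multiplications on the old alternatives. This gives a common context for the original matrices, in which two new alternatives expose the extension of $\bB$ from those of the $\bA^{(\ell)}$.

If $N$ is large, then Lemma~\ref{L:key}(b) shows that $CI < \delta$, and that the old alternatives are ranked in the strict order of the numbers $t_i$ in all $k+1$ matrices. Use row multiplications to put the remaining $N+1$ new alternatives above the old ones in a common strict order. Lemma~\ref{L:promote} completes the construction.
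\end{proof}

\begin{theorem} \label{T:dictator}
Let $f$ be a balancing method with a nonlinear real analytic generator $\psi$, for example, the Eigenvector Method. Let $\Phi$ satisfy $IUA$.
\begin{enumerate}
\item[(a)] If $\psi'$ is not periodic, then $\Phi$ satisfies $WGC$ for $f$ if and only if it is selective.
\item[(b)] If $\Phi$ is continuous, then it satisfies $WGC$ for $f$ if and only if it is dictatorial.
\end{enumerate}
\end{theorem}

\begin{proof}
Selective procedures, including the dictatorial ones, satisfy $WGC$. Conversely, assume $WGC$, and let $\Lambda$ be the discrete group of the skew-symmetric $n \times n$ matrices with entries in $\Pi$. If $\bB$ is the group matrix of a profile, then $\bB | E$ is the group matrix of the extended profile for every context $E$, by $IUA$. So Theorem~\ref{T:every} implies that
\begin{equation} \label{E:lattice}
\log \Phi \left( \bA^{(1)}, \dots, \bA^{(k)} \right) - \log \bA^{(\ell)} \in \Lambda
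\end{equation}
for some $\ell$. This proves (a).

For (b), fix $n \geq 3$. Let $F_\ell$ be the set of profiles satisfying \eqref{E:lattice} with the index $\ell$. These $k$ sets are closed and cover all profiles. Let $\Omega$ consist of the profiles with $\log \bA^{(\ell)} - \log \bA^{(m)} \notin \Lambda$ for all $\ell \neq m$. In logarithmic coordinates, $\Omega$ is the complement of a locally finite union of affine subspaces of codimension $n(n-1)/2 \geq 3$. Hence it is connected and dense. The sets $F_\ell$ are disjoint on $\Omega$, so one of them contains $\Omega$, and consequently every profile.

For this $\ell$, the left-hand side of \eqref{E:lattice} is a continuous map from a connected space to a discrete set, so it is constant. Applying $IUA$ with a single old alternative gives $\Phi(\bA, \dots, \bA) = \bA$, thus the constant is zero. So there is a dictator for each $n \geq 3$. By $IUA$, the dictator for $n$ alternatives is also a dictator for fewer alternatives. Since the dictator for two alternatives is unique, it is the same decision-maker for all $n$.
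\end{proof}

\begin{theorem} \label{T:large}
Let $f$ be a balancing method with a nonlinear generator. For every sufficiently large $n$, each aggregation procedure satisfying $CON$, $SYM$ and $UJ$ violates $WGC$ for $f$ on a profile with $n$ alternatives.
\end{theorem}

\begin{proof}
Let $\bX(\xi)$ be the skew-symmetric $3 \times 3$ matrix with $(x_{12}, x_{13}) = \xi$ and $x_{23} = 0$. Its signal vanishes if and only if $\xi = 0$. Indeed, if $\psi$ is not exponential, the last two coordinates of the signal are $\psi(-\xi_1)$ and $\psi(-\xi_2)$. If $\psi$ is exponential, the signal is $(2\tau / p)(\cosh p\xi_1 + \cosh p\xi_2 - 2)$.

Apply Lemma~\ref{L:key} with $\bX^0 = \bX(0)$ and $\K = \bX(S)$, where $S$ is the unit circle. For all large $N$, the matrices $(\exp \bX(\xi)) | E_N$, which have size $N + 6$, meet the assumptions of Lemma~\ref{L:circle}.
\end{proof}

These results single out the row geometric mean without prescribing how the judgements are aggregated.

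\begin{corollary} \label{C:char}
For a balancing method $f$, statements (a) and (b) are equivalent. If the generator is real analytic, they are also equivalent to (c).
\begin{enumerate}
\item[(a)] $f$ is the row geometric mean.
\item[(b)] Some aggregation procedure satisfies $CON$, $SYM$, $UJ$, and $WGC$ for $f$.
\item[(c)] Some non-dictatorial aggregation procedure satisfies $CON$, $IUA$, and $WGC$ for $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the row geometric mean, $\log(w_i / w_j)$ is linear in $\log \bA$. Hence the entrywise geometric mean preserves unanimous preferences, and it has all the other properties in (b) and (c). Any other balancing method has a nonlinear generator, so Theorems~\ref{T:large} and \ref{T:dictator} apply.
\end{proof}

No axiom can be omitted from (b) or (c), as the following procedures show. The first three satisfy $WGC$ for any balancing method.
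\begin{itemize}
\item A dictatorship satisfies $CON$ and $UJ$.
\item Choosing the lexicographically smallest submitted matrix is not dictatorial, and satisfies $SYM$, $UJ$ and $IUA$.
\item Taking the consistent matrix $[w_i / w_j]$, where $\mathbf{w}$ is the geometric mean of the individual weight vectors, is not dictatorial, and satisfies $CON$ and $SYM$.
\item The entrywise geometric mean is not dictatorial, and satisfies $CON$, $SYM$, $UJ$ and $IUA$.
\end{itemize}

\section{Conclusions}

Strong rank reversal is not a peculiarity of geometric mean aggregation. Under the Eigenvector Method, any group matrix that is not a copy of an individual matrix overturns a unanimous choice in a suitable undisputed context. With five or more alternatives, a continuous and symmetric procedure cannot respect both the judgements and the choice on which the group agrees. Right-left asymmetry is sufficient to create the problem for the geometric mean \citep{Csato2017}, but for sufficiently many alternatives the same impossibility holds for every nonlinear odd generator, where there is no asymmetry. Among the balancing methods, it disappears exactly when the generator is linear.

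Our contexts use arbitrary positive comparisons, the margins of the reversals may be small, and the low inconsistency in Section~\ref{Sec5} is achieved by adding many alternatives. The results therefore do not say how often reversal occurs in practice. We also leave open whether Theorem~\ref{T:five} holds for $n = 4$. It fails for $n \leq 3$, where the Eigenvector Method is the row geometric mean \citep{CrawfordWilliams1985}. For $n = 4$ and two decision-makers, Example~\ref{Ex:four} gives a strong rank reversal under every procedure that satisfies $SYM$ and $UJ$ and does not depend on the labels of the alternatives, since such a procedure must choose $x = 1$.

\end{document}
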